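# How close to unimodal is a function with nearly unimodal slices?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coordinate-wise unimodality has been proposed as a model for hyperparameter-tuning objectives, on the evidence that their one-dimensional slices are approximately unimodal. We determine what such evidence implies. If every axis-parallel slice of an $L$-Lipschitz function on $[0,1]^d$ is unimodal up to an error $\epsilon$, then the function is within $8L^{1-1/d}\epsilon^{1/d}$ of a unimodal function. This is optimal up to an absolute constant in every dimension. We also find the sharp exponent for the test that inspects random slices. Finally, we show that for $\gamma$ polynomially small in $d$, distinguishing unimodal functions from $\gamma$-far ones takes $\gamma^{-\Theta(d)}$ queries, even for adaptive tests with exact evaluations.

## 1 APPROXIMATE UNIMODALITY

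This paper studies the structural assumption behind *unimodal black-box optimization*. An objective $F(x)=\mathbb E_z[f(x,z)]$ on $[0,1]^d$ is unimodal if

$$F(b)\ge \min\{F(a),F(c)\}$$

whenever $b$ lies between $a$ and $c$ on a line parallel to a coordinate axis. Cutkosky et al. [2023] proposed this class as a model for hyperparameter tuning and gave a coordinate ascent method for it.

The evidence for the assumption comes from slices. In their Appendix E, Cutkosky et al. pick random points, vary one hyperparameter at a time, and find that the resulting curves are approximately unimodal. It is natural to conclude that the objective is close to a unimodal function. This does not follow directly, since repairing one slice changes every slice that crosses it. We therefore ask: **if the slices of $F$ are nearly unimodal, how close is $F$ to a unimodal function?**

Our contributions are as follows:

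- In Section 3, we answer the question for Lipschitz functions, up to an absolute constant (Theorem 2). The main step is to show that repairs on a grid of side $n$ can propagate for about $n^{d-1}$ rounds and no longer (Theorem 1).
- In Section 4, we drop the Lipschitz assumption and allow a fraction $\eta$ of the slices to be arbitrary. This costs $O(d\,\eta^{1/(d-1)})$ in $L^1$ distance (Theorem 3), and the exponent is sharp (Theorem 4).
- In Section 5, we show that exponential dependence on $d$ is unavoidable for every test of unimodality, whether or not it uses slices (Theorem 6).

All proofs are in the appendix.

## 2 DEFINITIONS AND SETTING

Throughout, $d\ge2$ and $[n]=\{0,\dots,n-1\}$. Functions are Borel and take values in $[0,1]$, and Lipschitz constants refer to $\|\cdot\|_\infty$. A *line* is an axis-parallel line in the cube or in a grid. A point $b$ is *between* $a$ and $c$ if the three lie on a line in this order, with equalities allowed.

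**Definition 1** (Valley depth). *The valley depth of $F$ is*
$$v(F)=\sup\big\{\min\{F(a),F(c)\}-F(b)\ :\ b\text{ is between }a\text{ and }c\big\}.$$
*We call $F$ unimodal if $v(F)=0$. We write $\operatorname{dist}_p(F)$ for the infimum of $\|F-G\|_p$ over unimodal $G$.*

Cutkosky et al. also require the maximum on each line to be attained. Our unimodal approximants and test instances are all continuous or finitely valued, so our theorems hold under either convention.

On a single line, valley depth is the distance to unimodality up to a factor of two. Indeed, $v(F)\le2\operatorname{dist}_\infty(F)$, while

$$g(b)=\min\Big\{\sup_{a\le b}F(a),\ \sup_{c\ge b}F(c)\Big\}\tag{1}$$

is unimodal, has total variation at most $2$, and satisfies $F\le g\le F+v(F)$.

**Definition 2** (Filling). *For a set $A$, let $H(A)\supseteq A$ be the set of points between two points of $A$. The set $A$ is orthoconvex if $H(A)=A$. The hull of $A$ is the smallest orthoconvex set containing it.*

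Intersections of orthoconvex sets are orthoconvex. A function is unimodal exactly when its superlevel sets are orthoconvex.

Partitioning each axis into intervals divides the cube into a grid of *cells*. We identify a function on this grid with its cell-wise constant extension, which has the same valley depth.

## 3 FUNCTIONS WITH SHALLOW VALLEYS

### 3.1 PREVIOUS WORK

Hyers and Ulam [1952] proved that an $\epsilon$-convex function is within $O_d(\epsilon)$ of a convex one, and Nikodem [1988] proved the analogue for quasiconvex functions. These hypotheses involve lines in all directions. By Carathéodory's theorem, a number of rounds of filling that depends only on $d$ then produces the convex hull, so errors cannot accumulate for long.

Hulls for restricted directions are also classical [Ottmann et al., 1984, Matoušek and Plecháč, 1998], but they admit no such bound. We need their maximum filling time on a grid. Maximum times have been studied for other growth rules, such as bootstrap percolation [Przykucki, 2012]. We know of no earlier sharp bound for this rule, or for the stability of coordinate-wise unimodality.

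### 3.2 ALGORITHM

The natural repair fills every superlevel set.

---
**Algorithm 1: Repair by Filling**

**Require:** $f:[n]^d\to[0,1]$.

1. For each value $\lambda$ of $f$, apply $H$ to $\{f\ge\lambda\}$ until it stops growing. Call the result $S_\lambda$.
2. Return $g(x)=\max\{\lambda:x\in S_\lambda\}$.

---

Let $T(n,d)$ be the least $T$ such that $H^T(A)$ is orthoconvex for every $A\subseteq[n]^d$.

**Lemma 1.** *The output of Algorithm 1 is unimodal and satisfies $f\le g\le f+T(n,d)\,v(f)$.*

### 3.3 STABILITY ANALYSIS

Each round adds a point, so $T(n,d)\le n^d$. Improving on this takes an argument, because a single line may gain points in many different rounds. We instead count the pairs of neighboring parallel lines on which the set overlaps. There are only $O(d^2n^{d-1})$ such pairs, and we show that filling is complete once $2d$ rounds pass without a new overlap.

**Theorem 1.** *For all $n\ge1$ and $m\ge2$,*
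$$T(n,d)\le 2d^3n^{d-1}\qquad\text{and}\qquad T(66m,d)\ge m^{d-1}-2.$$

Balancing the repair error against the discretization error answers our question.

**Theorem 2.** *Let $0<\epsilon\le L$.*

*(a) If $F$ is $L$-Lipschitz and $v(F)\le\epsilon$, there is an $L$-Lipschitz unimodal $G$ with*
$$\|F-G\|_\infty\le 8\,L^{1-1/d}\epsilon^{1/d}.$$

*(b) There is an $L$-Lipschitz $F$ with $v(F)\le\epsilon$ and*
$$\operatorname{dist}_\infty(F)\ge\tfrac1{1320}\min\{1,\ L^{1-1/d}\epsilon^{1/d}\}.$$

For example, a $1$-Lipschitz function can have no valley deeper than $2^{-d}$ and still be a constant distance from every unimodal function.

## 4 INSPECTING RANDOM SLICES

An experiment sees only a sample of the lines. By a *random line* we mean one with a uniformly random coordinate direction, through a uniformly random point. For monotonicity, the distance of a function from the class is at most $O(d)$ times the expected distance of a random line [Dodis et al., 1999, Berman et al., 2014]. For unimodality we obtain a much weaker relation.

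**Theorem 3.** *Let $\epsilon,\eta>0$. Suppose that the restriction of $F$ to a random line has valley depth at most $\epsilon$ with probability at least $1-\eta$. Then*
$$\operatorname{dist}_1(F)\le40\,d\,\max\{\eta^{1/(d-1)},\ \epsilon^{1/d}\}.$$

The proof applies Algorithm 1 on a random subgrid. Passing to a coarse subgrid is an established technique in property testing [Black et al., 2020, Harms and Yoshida, 2022]. The next result shows that the exponent of $\eta$ cannot be improved.

**Theorem 4.** *For every $\delta\in(0,1/4]$ there is an $F$ with $\operatorname{dist}_1(F)\ge4^{-d}\delta$ that is exactly unimodal on a random line with probability $1-\delta^{d-1}/d$.*

Thus, for fixed $d$, the worst-case number of random slices needed to expose a function at distance $\gamma$ is $\Theta(\gamma^{-(d-1)})$. This is the order of the number of lines in a full grid of spacing $\gamma$.

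## 5 ARBITRARY TESTS

One might hope to do better by choosing the evaluations adaptively.

**Definition 3.** *A $\gamma$-tester queries an oracle that returns independent $[0,1]$-valued samples with mean $F(x)$. It must accept with probability at least $2/3$ if $F$ is unimodal, and reject with probability at least $2/3$ if $\operatorname{dist}_1(F)\ge\gamma$.*

The subgrid technique gives a tester that amounts to grid search.

---
**Algorithm 2: Subgrid Tester**

**Require:** $\gamma\in(0,1)$. Set $n=\lceil200d/\gamma\rceil$.

1. Cut each axis into $n$ equal intervals and draw an independent uniform representative from each. Let $R(x)$ replace each coordinate of $x$ by the representative of its interval.
2. Draw $n^2$ independent uniform points $p_j\in[0,1]^d$.
3. At every $p_j$ and every point of the subgrid $R([0,1]^d)$, let $\hat F$ be the mean of $n^3$ samples.
4. Accept if $\hat F$ is uniformly within $\gamma/20$ of a unimodal function on the subgrid, and the average of $|\hat F(p_j)-\hat F(R(p_j))|$ is at most $\gamma/2$. Otherwise reject.

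---

**Theorem 5.** *Algorithm 2 is a $\gamma$-tester and uses at most $2\lceil200d/\gamma\rceil^{d+3}$ samples.*

**Theorem 6.** *Let $d\ge14$ and $0<\gamma\le(6d^2)^{-5}$. Every $\gamma$-tester needs at least*
$$\tfrac12\,\lfloor\gamma^{-1/5}\rfloor^{\lfloor d/7\rfloor-1}$$
*queries in the worst case. This holds even if the oracle is exact and $F$ is promised to be $\gamma^{-2}$-Lipschitz.*

In this range the complexity of testing is therefore $\gamma^{-\Theta(d)}$. By comparison, monotonicity can be tested in $L^1$ with $\tilde O(d/\gamma)$ exact queries [Berman et al., 2014]. The closest exponential lower bounds we know concern $k$-monotonicity [Grigorescu et al., 2017] and convexity on grids [Belovs et al., 2020]. Both are for non-adaptive testers, whereas Theorem 6 allows adaptivity and two-sided error.

The hard functions encode two random injections, and they violate unimodality only where the injections collide. Collisions are hard to find by the standard birthday argument. The main work is to show that these exponentially rare violations cannot be repaired cheaply.

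## 6 CONCLUSION

We have shown that having nearly unimodal slices is much weaker than being nearly unimodal, and that the stronger property is expensive to check. This suggests stating robustness guarantees in terms of valley depth.

The elimination rule of Cutkosky et al. already has such a guarantee. When its confidence bounds are valid, it discards points to the left of $b$ only if some $c\ge b$ has $F(c)>F(b)+\tau$, where $\tau$ is its threshold. The same holds on the right. If $\tau\ge v(F)$, it therefore never discards a maximizer of the line.

Three questions remain. The exponents in Theorems 5 and 6 differ by a constant factor. We do not know the cost of testing at constant $\gamma$ as $d$ grows. We also do not know whether the exponent of $\epsilon$ in Theorem 3 is sharp for $L^1$ distance.

## A PROOFS FOR SECTION 3

### A.1 PROOF OF LEMMA 1

The sets $S_\lambda$ are nested and orthoconvex, and they are the superlevel sets of $g$. So $g$ is unimodal, and clearly $g\ge f$. One application of $H$ lowers the minimum of $f$ over a set by at most $v(f)$. Hence $f\ge\lambda-T(n,d)v(f)$ on $S_\lambda$. $\square$

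### A.2 PROOF OF THEOREM 1: UPPER BOUND

Let $A\subseteq[n]^d$ be nonempty, and write $A_t=H^t(A)$. A *link* of a set is a pair $\{\ell,\ell'\}$ of parallel lines, possibly equal, with the following property: the set contains points $p\in\ell$ and $p'\in\ell'$ that are equal or differ by a unit step perpendicular to the lines. There are at most $K=d^2n^{d-1}$ possible links.

**Claim.** *If $A_0$ and $A_{2d}$ have the same links, then $A_{d+1}=A_d$.*

The claim implies the bound. The set $A_0$ has at least one link, so the link sets of $A_0,A_{2d},\dots,A_{2dK}$ cannot increase strictly at every step. Applying the claim to $A_{2dj}$ for a suitable $j<K$ shows that filling ends within $2dK$ rounds.

To prove the claim, fix $x\in A_{d+1}$. Each line through $x$, paired with itself, is a link of $A_{2d}$, so it meets $A_0$. After reflecting coordinates, we may assume that each line through $x$ contains a point of $A_0$ that is coordinate-wise at most $x$.

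A *walk* is a sequence in which consecutive points are equal or differ by a unit step. We prove the following for $k=0,\dots,d$:

> $(*_k)$ There is a walk in $A_{d+1+k}$ from $x$ to a point of $A_k$, all of whose points $y$ satisfy $y\ge x$ and $y_i=x_i$ for $i\le k$.

Statement $(*_d)$ gives $x\in A_d$, as required.

For $k=0$, note that a point of $A_t$ with $t\ge1$ is between two points of $A_{t-1}$. We can walk to the larger one inside $A_t$. Repeating this from $x$ leads to $A_0$.

Now let $y^0=x,\dots,y^m$ be the walk from $(*_{k-1})$. It lies in $A_{d+k}\subseteq A_{2d}$. Call the $k$th coordinate the *height*. Let $\ell_s$ be the line through $y^s$ in direction $k$, and let $\bar y^s$ be its point of height $x_k$. Let $r$ be the first index for which $A_{k-1}\cap\ell_r$ has a point of height at least $x_k$. This index exists because $y^m\in A_{k-1}$.

For each $s\le r$, the line $\ell_s$ contains a point of $A_0$ of height at most $x_k$. For $s=0$ this is our normalization. For $0<s\le r$, the pair $\{\ell_{s-1},\ell_s\}$ is a link of $A_{2d}$, and hence of $A_0$. So $A_0$ meets both lines at a common height, which is below $x_k$ by the minimality of $r$.

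Consequently, for $s\le r$, the point $\bar y^s$ is between a point of $A_0$ and $y^s$, so it lies in $A_{d+k+1}$. Moreover, $\bar y^r$ is between two points of $A_{k-1}$, so it lies in $A_k$. The walk $\bar y^0,\dots,\bar y^r$ proves $(*_k)$. $\square$

### A.3 PROOF OF THEOREM 1: LOWER BOUND

We build a chain of fillings inside a long thin tube in $\mathbb Z^d$. Define
$$\sigma(x)=x_1+\dots+x_d,\qquad\pi(x)=(x_1,\ x_1+x_2,\ \dots,\ x_1+\dots+x_{d-1}).$$
A unit step changes $\sigma$ by one and moves $\pi$ by at most one in $\|\cdot\|_\infty$.

Let $u_1,\dots,u_M$ be a Hamiltonian path in the grid $[m]^{d-1}$, where $M=m^{d-1}$ and $u_1=0$. Let $\Gamma_j$ be the segment from $33u_j$ to $33u_{j+1}$, and let $\Gamma=\bigcup_j\Gamma_j$. Disjoint lattice edges are at $\ell_\infty$ distance at least one. So segments whose indices differ by more than one are at distance at least $33$.

**The chain.** The two steps $+3e_i,-3e_{i+1}$ move $\pi$ by $3e_i$, and the two steps $+3e_{i+1},-3e_i$ move it by $-3e_i$. Starting at the origin, use such pairs of steps to trace $\Gamma$, and then erase loops. This gives distinct points $c_0,\dots,c_N\in3\mathbb Z^d$ along which $\sigma$ alternates between $0$ and $3$. The points with $\sigma=0$ project into $\Gamma$. They include $c_0$ and $c_N$, which project to its two ends.

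Define the *anchors* $a_t=c_t+(c_t-c_{t-1})/3$, and let $A=\{c_0,a_1,\dots,a_N\}$. Since $c_t$ is between $c_{t-1}$ and $a_t$, the hull of $A$ contains $c_N$.

No line contains two distinct anchors. To see this, note that each anchor has the form $p+4e_i$ or $p'-e_j$, where $p,p'$ are chain points with $\sigma=0$. Distinct anchors of the same form have equal $\sigma$, so they do not share a line. Anchors of different forms share a line only if
$$p-p'+4e_i+e_j=5e_k$$
for some $k$. Reducing modulo $3$ gives $i=j=k$, and then $p=p'$. The chain would then step both from $p$ to $p+3e_i$ and from $p+3e_i$ to $p$, which is impossible.

**The tube.** The set
$$S=\{x\in\mathbb Z^d:\ |\sigma(x)|+\min_{y\in\Gamma}\|\pi(x)-y\|_\infty\le8\}$$
contains $A$. Along any line, a unit step towards $\sigma=0$ lowers the first term by one and raises the second by at most one. Hence $S$ is orthoconvex, and it contains the hull of $A$.

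All partial sums of a point of $S$ lie in $[-8,33(m-1)+8]$. Its coordinates are therefore at most $33m-17$ in absolute value, so $S$ fits in a translate of $[66m]^d$.

**The speed of filling.** Label each $x\in S$ by an index $j$ such that $\Gamma_j$ is within distance $8$ of $\pi(x)$. Give $c_0$ the label $1$ and $c_N$ the label $M-1$. Two points of $S$ on a line are at most $16$ apart. Since $8+16+8<33$, their labels differ by at most one.

A point added in round $1$ shares a line with $c_0$. A point added in round $t\ge2$ shares a line with a point added in round $t-1$. Thus points added in round $t$ have label at most $t+1$. Since $c_N\notin A$, reaching it takes at least $M-2$ rounds. $\square$

### A.4 PROOF OF THEOREM 2

We use the standard Lipschitz envelope $G_L(x)=\inf_y\{G(y)+L\|x-y\|_\infty\}$. It is $L$-Lipschitz and fixes $L$-Lipschitz functions. The map $G\mapsto G_L$ does not increase uniform distances.

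**Lemma 2.** $v(G_L)\le v(G)$.

*Proof.* Let $\Pi$ clip each coordinate to $[0,1]$. Then $G_L$ is the infimum over $u\in\mathbb R^d$ of the functions $x\mapsto G(\Pi(x+u))+L\|u\|_\infty$. Translation and clipping preserve betweenness. So if $b$ is between $a$ and $c$, each of these functions is at least $\min\{G_L(a),G_L(c)\}-v(G)$ at $b$. $\square$

**Part (a).** Let $\rho=(L/(2d^3\epsilon))^{1/d}$. Since $2d^3\le4^d$, it suffices to achieve error $2L/\rho$. If $\rho<1$, a constant function does so.

Otherwise, let $n=\lfloor\rho\rfloor\ge\rho/2$ and divide the cube into $n^d$ equal cells. Apply Algorithm 1 to the values of $F$ at their centers. By Lemma 1 and Theorem 1, the result $g$ satisfies
$$\|F-g\|_\infty\le\frac L{2n}+2d^3n^{d-1}\epsilon\le\frac{2L}\rho.$$
Take $G=g_L$, which is unimodal by Lemma 2.

**Part (b).** Let $\rho=(L/\epsilon)^{1/d}\ge1$, $m=\lceil4\rho\rceil$ and $n=66m\le330\rho$. By Theorem 1, $T=T(n,d)\ge\rho^{d-1}$. Choose $A\subseteq[n]^d$ with $H^T(A)\ne H^{T-1}(A)$. Let $t(x)$ be the first $t$ with $x\in H^t(A)$, and set $t(x)=T$ outside the hull. Define
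$$\kappa=\min\{1,L/(2n)\},\qquad f(x)=\kappa\,(1-t(x)/T),\qquad F=f_L.$$
If $b$ is between $a$ and $c$, then $t(b)\le\max\{t(a),t(c)\}+1$. Hence
$$v(F)\le v(f)\le\kappa/T\le L/\rho^d=\epsilon.$$
Since $\kappa\le L/(2n)$, the functions $F$ and $f$ agree at cell centers.

Suppose $G$ is unimodal and $\|F-G\|_\infty\le\delta$. Then $G\ge\kappa-\delta$ at the centers of the cells of $A$, and so at the centers of all cells in its hull. At one of these, $F=0$. Therefore $\delta\ge\kappa/2\ge\min\{1,L/\rho\}/1320$. $\square$

## B PROOFS FOR SECTION 4

Given a grid of cells, let $R$ be the random rounding map from Algorithm 2, with an independent uniform representative in each interval of each axis.

### B.1 PROOF OF THEOREM 3

Call a line *bad* if $F$ has valley depth greater than $\epsilon$ on it. The bad lines form a projection of a Borel set, so this event is measurable.

**Lemma 3.** *Suppose each axis has $n$ equal intervals and a random line is bad with probability at most $\eta$. Then $\mathbb E\|F-F\circ R\|_1\le d(2/n+\epsilon+\eta)$.*

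*Proof.* Take a uniform point and round its coordinates one at a time. Step $i$ takes place on a uniform line in direction $i$. Given this line, the step moves within a uniformly chosen one of its $n$ intervals. If the line is not bad, comparison with the function (1) bounds the expected absolute change in $F$ by $2/n+\epsilon$. Otherwise the change is at most one. Now sum over $i$. $\square$

Let $\theta=\max\{\eta^{1/(d-1)},\epsilon^{1/d}\}$. We may assume $\theta\le1/4$, since the theorem is otherwise trivial. Set $n=\lfloor1/(4\theta)\rfloor\ge1/(8\theta)$.

The expected number of bad lines through the subgrid is at most $dn^{d-1}\eta\le d4^{1-d}\le1/2$. So with probability at least $1/2$ there are none. Conditioning on this event and using Lemma 3, we find a subgrid with no bad lines and
$$\|F-F\circ R\|_1\le2d(2/n+\epsilon+\eta)\le36d\theta.$$
Algorithm 1 changes the values on this subgrid by at most $2d^3n^{d-1}\epsilon\le2d^34^{1-d}\theta\le4\theta$. Adding the two errors proves the theorem. $\square$

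### B.2 PROOF OF THEOREM 4

The next lemma reduces lower bounds on the distance to a finite problem.

**Lemma 4.** *Let $A$ be a set of cells. If $\operatorname{vol}(A\triangle S)\ge\beta$ for every orthoconvex set of cells $S$, then $\operatorname{dist}_1(\mathbf 1_A)\ge\beta/2$.*

*Proof.* If $G$ is unimodal, then $S=\{G\circ R\ge1/2\}$ is an orthoconvex set of cells. Each cell's representative is uniform in that cell, so
$$\beta\le\mathbb E\operatorname{vol}(A\triangle S)=\operatorname{vol}(A\triangle\{G\ge1/2\})\le2\|\mathbf 1_A-G\|_1.\qquad\square$$

Let $Q=\{-2,-1,0,1\}$. Call a point of $Q^k$ *heavy* if it has at most one zero coordinate. Any set $\{x\in Q^k:x_i=c\}$ is the hull of its corners, which are heavy. Define
$$X_k=\{x\in Q^k:x_k=0\},\qquad Y_1=\{0\},\qquad Y_{k+1}=(X_k\times\{-1\})\cup\{0\}\cup(Y_k\times\{1\}).$$
These sets have three properties:

1. $X_k\cap Y_k=\{0\}$, directly from the definition.
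2. $Y_k$ is orthoconvex. Inductively, each layer of $Y_{k+1}$ is orthoconvex. By property 1, the only line meeting both outer layers passes through $0$.
3. The origin is in the hull of the heavy points of $Y_k$. Inductively, this hull for $Y_{k+1}$ contains $(0,-1)$ and $(0,1)$.

Now take $k=d-1$ and $W=\{x\in Q^k:\min_ix_i=-2\}$, which is orthoconvex. Define
$$A=(X_k\times\{1\})\cup(W\times\{2\})\cup(Y_k\times\{3\}).$$
On each of the first $k$ axes, give the interval indexed by $0$ length $\delta$, and give the others length $(1-\delta)/3\ge1/4$. Cut the last axis into thirds. Let $F=\mathbf 1_A$. The only non-unimodal lines run in direction $d$ over the cell $0\in Q^k$. They have probability $\delta^{d-1}/d$.

Suppose an orthoconvex $S$ agrees with $A$ on all cells $(x,j)$ with $x$ heavy. Then $S$ contains $W\times\{2\}$, $(0,1)$ and $(0,3)$, and hence $(0,2)$. Starting from $(0,2)$, change the first $k$ coordinates from $0$ to $-1$ one at a time. Each new point is between the previous one and a point of $W\times\{2\}$. So $S$ contains $(-1,\dots,-1,2)$. This cell lies over a heavy point and is not in $A$, a contradiction.

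Every cell over a heavy point has volume at least $4^{1-d}\delta$. Lemma 4 completes the proof. $\square$

## C PROOFS FOR SECTION 5

### C.1 PROOF OF THEOREM 5

By Hoeffding's inequality and a union bound, two events hold together with probability at least $0.9$. First, all estimates are accurate to within $\gamma/20$. Second, the average of $|F(p_j)-F(R(p_j))|$ is within $\gamma/20$ of $\|F-F\circ R\|_1$. On these events, the average computed in step 4 is within $3\gamma/20$ of $\|F-F\circ R\|_1$.

If $F$ is unimodal, Lemma 3 with $\epsilon=\eta=0$ and Markov's inequality give $\|F-F\circ R\|_1\le\gamma/10$ with probability at least $0.9$. So the test accepts with probability at least $0.8$.

Conversely, acceptance on the two events implies $\operatorname{dist}_1(F)\le\gamma/2+3\gamma/20+\gamma/10<\gamma$. $\square$

### C.2 PROOF OF THEOREM 6

Set
$$r=\lfloor d/7\rfloor,\quad n=\lfloor\gamma^{-1/5}\rfloor,\quad q=n^2,\quad k=6r,\quad m=\lceil\log_2(2r)\rceil.$$
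Then $r\ge2$, $n\ge6d^2\ge250r^2$, $2r\le2^m<4r$ and $m\le r$. We work with equal cells indexed by $[q]^k\times\{0,1,2\}^m$. Our functions ignore the remaining $d-k-m$ coordinates.

For $a\in[n]^k$, the *block* $a$ is $\prod_i\{na_i,\dots,na_i+n-1\}\subseteq[q]^k$. Let $\mu$ be the uniform probability measure on $[q]^k$. We first show that a large orthoconvex set contains most blocks entirely. This is a form of the block-boundary estimates used in downsampling [Harms and Yoshida, 2022], and it holds for every $k$.

**Lemma 5.** *If $S\subseteq[q]^k$ is orthoconvex, a uniform block fails to be contained in $S$ with probability at most $1-\mu(S)+2k/n$.*

*Proof.* The blocks cut each line into $n$ runs of length $n$. Let $S^0=S$, and let $S^i$ be the union of the runs in direction $i$ that are contained in $S^{i-1}$.

Inductively, each $S^i$ is orthoconvex. In direction $i$, the runs contained in an interval form an interval. In any other direction, the trace of $S^i$ on a line is an intersection of traces of $S^{i-1}$ on parallel lines.

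Step $i$ removes at most $2n$ of the $q$ points on each line in direction $i$. So $\mu(S^k)\ge\mu(S)-2k/n$. Finally, the whole block of any point of $S^k$ lies in $S$. $\square$

**The construction.** Color $[q]^2$ with $\Lambda=\mathbb Z_n^2$ by
$$\chi(na+s,\ nb+t)=(a+t,\ b+s),\qquad a,b,s,t\in[n].$$
This is a Sudoku square: every row, column and $n\times n$ block contains each color once.

Write $z\in[q]^k$ as $z=(x,y,w)$, where each of $x,y,w$ consists of $r$ pairs of coordinates. Applying $\chi$ to each pair gives $\chi(x),\chi(y),\chi(w)\in\Lambda^r$. Every block contains exactly one point with each triple of color vectors.

Let $\mathcal C=\{\alpha\in\Lambda^r:\sum_j\alpha_j=0\}$ and $N=|\mathcal C|=q^{r-1}$. Given injections $g,h:\mathcal C\to\Lambda^r$, define for $1\le j\le r$
$$P_j=\{z:\chi(x)\in\mathcal C,\ \chi(w)_j=g(\chi(x))_j\},$$
$$P_{r+j}=\{z:\chi(y)\in\mathcal C,\ \chi(w)_j=h(\chi(y))_j\}.$$
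Each of these sets has measure $q^{-2}$. Each is orthoconvex, because any line is either contained in it or meets it at most once.

Assign the $2r$ sets to the corners $\{0,2\}^m$, using each at least once. Let $o=(1,\dots,1)$. For $c\in\{0,1,2\}^m\setminus\{o\}$, let $A_c$ be the intersection of the sets at all corners obtained from $c$ by replacing each $1$ with $0$ or $2$. At the center, put
$$A_o=W=\{z\in[q]^k:\min_iz_i=0\}.$$
Finally, let $A=\{(z,c):z\in A_c\}$.

**Lemma 6.** *If $g$ and $h$ have disjoint images, then $A$ is orthoconvex. If they have the same image, then $\operatorname{dist}_1(\mathbf 1_A)\ge1/(192r^2n^4)$.*

*Proof.* Every $A_c$ is orthoconvex. Consider a line $c^0,c^1,c^2$ in $\{0,1,2\}^m$. If $c^1\ne o$, then $A_{c^0}\cap A_{c^2}=A_{c^1}$. If $c^1=o$, the intersection is $\bigcap_jP_j$. Its points satisfy $g(\chi(x))=\chi(w)=h(\chi(y))$, so it is empty when the images are disjoint. This proves the first statement.

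Now suppose the images are equal. Let $S$ be any orthoconvex set of cells. Write $S_c=\{z:(z,c)\in S\}$ and $\beta=\sum_c\mu(S_c\triangle A_c)$. We show that small $\beta$ would force $S_o$ to be large.

*Step 1: $S_o$ meets most blocks.* Choose a uniform block and an independent uniform $\alpha\in\mathcal C$. Let $z$ be the point of that block with colors $(\alpha,\ h^{-1}(g(\alpha)),\ g(\alpha))$. It belongs to every $P_j$.

Consider a corner $c$ assigned $P_j$, with $j\le r$. The set $P_j$ is a disjoint union of equal-sized *fibers*. A fiber fixes $x$ and the $j$th pair of $w$ to admissible values and leaves the other coordinates free. The point $z$ lies in a uniform fiber, and given the fiber, its block in the free coordinates is uniform. Applying Lemma 5 within each fiber and averaging gives
$$\Pr[z\notin S_c]\le q^2\mu(P_j\setminus S_c)+2k/n.$$
The same bound holds for $P_{r+j}$, because $h^{-1}(g(\alpha))$ is also uniform on $\mathcal C$.

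If $z\in S_c$ for all corners $c$, orthoconvexity gives $z\in S_o$. There are fewer than $4r$ corners. Hence a uniform block misses $S_o$ with probability at most $q^2\beta+48r^2/n$.

*Step 2: $S_o$ contains most blocks.* For a block $a$ with all indices positive, define its $i$th *shadow* to be the block of the face $\{z_i=0\}$ with indices
$$(a_1-1,\dots,a_{i-1}-1,\ a_{i+1},\dots,a_k).$$
This face lies in $W$, so $S_o$ omits at most a fraction $q\beta$ of it. By Lemma 5, at most a fraction $q\beta+2k/n$ of its blocks fail to be contained in $S_o$. Each block of the face is the $i$th shadow of at most $n$ blocks.

Call $a$ *good* if all its indices are positive, it meets $S_o$, and all its shadows are contained in $S_o$. The fraction of blocks that are not good is at most
$$\frac kn+\Big(q^2\beta+\frac{48r^2}n\Big)+k\Big(q\beta+\frac{2k}n\Big)\le2q^2\beta+\frac{123r^2}n.$$

Let $a$ be good. Take a point $z\in S_o$ in block $a$, and any point $z'$ in block $(a_1-1,\dots,a_k-1)$. Replace the coordinates of $z$ by those of $z'$ in order. The $i$th new point is between the previous point and a point of the $i$th shadow. Hence $z'\in S_o$. It follows that
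$$\mu(S_o)\ge1-2q^2\beta-123r^2/n.$$

*Step 3: the distance.* On the other hand, $\mu(S_o)\le\mu(W)+\beta\le k/q+\beta$. Therefore
$$3q^2\beta\ge1-124r^2/n\ge1/2.$$
Since $3^m<16r^2$, we obtain $\operatorname{vol}(S\triangle A)=3^{-m}\beta\ge1/(96r^2n^4)$. Now apply Lemma 4. $\square$

**Making the instances Lipschitz.** Let $L=n^8\le\gamma^{-2}$ and $F=(\mathbf 1_A)_L$. If the images are disjoint, $F$ is unimodal by Lemmas 2 and 6.

The function $F$ differs from $\mathbf 1_A$ only within distance $1/L$ of boundaries between cells. This region has volume at most $14rq/L$. So if the images are equal,
$$\operatorname{dist}_1(F)\ge\frac1{192r^2n^4}-\frac{14r}{n^6}\ge n^{-5}\ge\gamma.$$

Each value $F(p)$ is determined by at most one value of $g$ and one value of $h$. To see this, let $(x,y,w)$ index the cell of $p$ in the first $k$ coordinates. The value $F(p)$ is determined by which $\ell_\infty$ balls around $p$, intersected with the cube, lie in $A$. This depends on $g$ and $h$ only through which boxes of cells containing $(x,y,w)$ lie in each $P_j$.

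Let $j\le r$. A box containing two values of $x$ contains two that differ in a single coordinate, so it does not lie in $P_j$. For any other box, the answer depends on $g$ only through $g(\chi(x))$, and only when $\chi(x)\in\mathcal C$. The same holds for $P_{r+j}$ and $h(\chi(y))$.

**The birthday bound.** A tester making $B$ queries can thus be simulated with at most $B$ queries to each of $g$ and $h$. We may assume $B^2<N$, since otherwise we are done. Consider two distributions:

- Under $\mathcal D_{\rm yes}$, the pair $(g,h)$ is uniform among injections with disjoint images. Such pairs exist because $|\Lambda^r|\ge2N$.
- Under $\mathcal D_{\rm no}$, $g$ is a uniform injection and $h=g\circ\varphi$ for an independent uniform permutation $\varphi$ of $\mathcal C$.

Fix the tester's random bits, and fix a transcript that is possible under $\mathcal D_{\rm yes}$. Suppose it specifies $g$ at $s\le B$ points and $h$ at $t\le B$ points. Its probability under $\mathcal D_{\rm yes}$ is that of a given $(s+t)$-tuple when sampling from $\Lambda^r$ without replacement.

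Under $\mathcal D_{\rm no}$, the permutation $\varphi$ maps none of the $t$ points to any of the $s$ points with probability at least $1-B^2/N$. Given any such $\varphi$, the transcript has the same probability as under $\mathcal D_{\rm yes}$. Summing over accepting transcripts and averaging over the random bits gives
$$\frac13\ \ge\ \Pr_{\mathcal D_{\rm no}}[\text{accept}]\ \ge\ \Big(1-\frac{B^2}N\Big)\Pr_{\mathcal D_{\rm yes}}[\text{accept}]\ \ge\ \frac23\Big(1-\frac{B^2}N\Big).$$
Hence $B\ge\sqrt{N/2}\ge n^{r-1}/2$. $\square$
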